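\documentclass{article}
\usepackage[width=16cm,height=22cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sens}{Sens}
\DeclareMathOperator{\tr}{tr}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal Variance Reduction in Actor Critic Methods\\ with Exact or Imperfect Critics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benhamou (2019) argued by orthogonal projection that the Q and Advantage Actor Critic (A2C) methods are $L^2$ optimal among control variates built from the current state and action. We solve the optimality problem over all policy gradient estimators, in finite episodic Markov decision processes and for every batch size. Any estimator that is unbiased when the critic is exact is dominated by an eligibility trace estimator, both in covariance and in local sensitivity to critic error. We compute the exact trade-off between these two quantities. The known Cram\'er--Rao bound is one endpoint of it, and the rest lies below that bound. When the state records the history, the optimum is a generalized advantage estimator whose decay rate solves a Riccati equation. We also find the minimax error of gradient estimation with an imperfect critic, up to absolute constants. It can be smaller by a factor of order $\sqrt T$, where $T$ is the horizon, than the mean squared error of A2C and of every unbiased estimator.
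\end{abstract}

\medskip
\noindent\textbf{keywords}: Actor critic method, Control variates, Projection, Eligibility traces, Minimax estimation.

\section{Introduction}
Actor Critic Methods (ACM) are a standard way of training policies in deep reinforcement learning \cite{Mnih,Schulman}. They replace the sampled return of REINFORCE \cite{Williams} by the prediction of a critic \cite{Sutton}. Benhamou \cite{Benhamou} explained their success with the projection theorem: the $Q$ function is the best $L^2$ predictor of the return given the current state and action. He concluded that Q-AC and A2C are optimal control variate estimators in this class, that Q-AC improves on REINFORCE, and that A2C improves on the temporal difference method TD-AC.

This argument concerns a single time step, a restricted class of estimators and an exact critic. We remove these three restrictions. Our main results, propositions \ref{p:complete} and \ref{p:optimal}, identify the best estimator among all functions of a batch of trajectories, for each level of trust in the critic. Proposition \ref{p:compare} gives the exact amounts by which A2C and the Cram\'er--Rao bound miss the optimum. We then solve for the optimal estimator by a backward recursion (proposition \ref{p:riccati}) and show that its coefficients can be learned at no first order cost (proposition \ref{p:local}). Finally, proposition \ref{p:minimax} gives a non-asymptotic minimax rate that does not involve the number of states. It tells how accurate the critic must be for A2C to be optimal.

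\section{Related Work}
Optimal baselines were studied in \cite{Greensmith}. Cheng, Yan and Boots \cite{Cheng} pointed out the role of correlations across time and introduced trajectory-wise control variates. Pan, Draye and Sch\"olkopf \cite{Pan} recently proved that the true value and advantage functions minimize the covariance within such a family. The strongest optimality results we know are the Cram\'er--Rao bound of Huang and Jiang \cite{Huang} and the efficiency bound of Kallus and Uehara \cite{Kallus}, both with matching estimators. These bounds concern estimators that are unbiased, or regular, whatever the environment. They give no credit for the information contained in a critic, so they do not apply to A2C. They form the endpoint $\kappa=\infty$ of our result. The action control variate $u_t$ used below is taken from \cite{Huang}.

A second line of work trades bias for variance with eligibility traces \cite{Kimura,Baxter}, most often in the form of generalized advantage estimation (GAE) \cite{Schulman}. For value prediction, the decay rate has been tuned through error bounds \cite{Kearns} or a greedy criterion \cite{White}. Baxter and Bartlett \cite{Baxter} asked whether there is a theory of optimal filtering for policy gradient estimators. We give one for episodic problems, with lower bounds against all estimators.

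Our tools come from statistics and simulation. Bellman residuals serve as martingale control variates in \cite{Henderson}. Variance is traded against the gradient of the bias in \cite{Hero}. Locally misspecified models are treated in \cite{Armstrong,Bonhomme}, and the reduction to a hardest one-dimensional subfamily is developed in \cite{Donoho}. What is new here is the solution of these problems for the policy gradient, and the minimax rate.

\section{Background}
The horizon is $T$, and the sets of states, actions and rewards are finite. Write $x_t=(s_t,a_t)$. An environment $M$ consists of a law for $s_0$ and, for each $t<T$, a kernel giving the law of $(r_{t+1},s_{t+1})$ given $x_t$. Any discount factor is absorbed in the rewards. Sums over $t$ run from $0$ to $T-1$, and value functions, critics and traces vanish at indices outside this range.

The policy $\pi_\theta$, $\theta\in\R^d$, is known, positive and differentiable in $\theta$, and may depend on $t$. Its score is $g_t=\nabla\log\pi_\theta(a_t\mid s_t)$, where $\nabla=\nabla_\theta$. With the usual value functions $Q^M_t$, $V^M_t$ and $A^M_t=Q^M_t-V^M_t$, the policy gradient theorem \cite{Sutton} reads
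\[
\nabla J_M=\E_M\sum_t g_tA^M_t .
\]

A \emph{critic} is a family of known functions $q_t(x_t)$, fixed before the batch is drawn. Put
\[
v_t(s)=\sum_a\pi_\theta(a\mid s)q_t(s,a),\qquad
\delta_t=r_{t+1}+v_{t+1}(s_{t+1})-q_t(x_t),\qquad
e^M_t=q_t-Q^M_t .
\]
The critic is \emph{exact} in $M$ if $e^M=0$. We measure its error in the norm $\|f\|_M^2=\sum_t\E_Mf_t(x_t)^2$. An \emph{estimator} $\hat G$ is any $\R^d$-valued function of $n$ independent trajectories $\tau_1,\dots,\tau_n$. For a function $G$ of one trajectory, $\bar G$ denotes its average over the batch. Q-AC, A2C and TD-AC are the averages of
\[
G_Q=\sum_tg_tq_t,\qquad G_A=\sum_tg_t(q_t-v_t),\qquad G_{TD}=G_A+\sum_tg_t\delta_t .
\]
We write $\preceq$ for the Loewner order and $X^{\otimes2}=XX^\top$.

\section{Variance Reduction}\label{s:vr}
Fix any environment $M_0$ in which the critic is exact, and delete its unreachable states. Let $\M$ be the set of environments whose initial law and kernels have the same supports as those of $M_0$. Our lower bounds use only $\M$, so they hold for any larger model too. Quantities without an index $M$ refer to $M_0$.

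Let $b(M)=\E_M\hat G-\nabla J_M$ be the bias of $\hat G$. We call $\hat G$ \emph{faithful} if $b(M)=0$ for all $M\in\M$ near $M_0$ in which the critic is exact. REINFORCE, Q-AC, A2C, TD-AC, GAE and the estimators of \cite{Cheng,Huang,Pan} are all faithful. They differ in their reaction to critic error, which we measure by the \emph{sensitivity} in the direction $y\in\R^d$:
\[
\Sens_y(\hat G)=\inf\big\{S\ge0:\ (y^\top b(M))^2\le S\,\|e^M\|_M^2\ \text{ on some neighbourhood of $M_0$ in $\M$}\big\},
\]
with $\inf\emptyset=\infty$.

\subsection{Traces as control variates}
Differentiating the Bellman equations of $M_0$ gives
\begin{equation}\label{e:gradbell}
\nabla Q_t=\E[\nabla V_{t+1}\mid x_t],\qquad
\nabla V_t=\E[g_t(q_t-v_t)+\nabla Q_t\mid s_t].
\end{equation}
Hence the functions
\[
u_t=g_t(q_t-v_t)+\nabla Q_t-\nabla V_t,\qquad
\zeta_t=\nabla V_{t+1}(s_{t+1})-\nabla Q_t(x_t)
\]
satisfy $\E[u_t\mid s_t]=0$ and $\E[\zeta_t\mid x_t]=0$. The first identity involves only the policy, so it remains true in every environment. Put
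\[
\sigma_t^2=\E[\delta_t^2\mid x_t],\qquad c_t=\E[\delta_t\zeta_t\mid x_t],\qquad \beta_t=c_t/\sigma_t^2\quad(\beta_t=0\text{ if }\sigma_t=0).
\]

A \emph{trace} is a family $z$ of functions $z_t(x_t)\in\R^d$. It defines the estimator
\begin{equation}\label{e:Gz}
G^z=G_A+\sum_t(z_t\delta_t-u_t)=\nabla V_0(s_0)+\sum_t(\zeta_t+z_t\delta_t).
\end{equation}
Introduce the operators
\[
(Dz)_t=\E[z_{t-1}\mid s_t]-z_t,\qquad (D^*f)_t=\E[f_{t+1}\mid x_t]-f_t .
\]
They are adjoint for $\langle f,k\rangle=\sum_t\E[f_tk_t]$, because $a_t$ is independent of the past given $s_t$. They are triangular in time and therefore invertible. Set $w^z=g+Dz$ and
\[
C(z)=\Cov(\nabla V_0(s_0))+\sum_t\E\big[(\zeta_t+z_t\delta_t)^{\otimes2}\big],\qquad
W(z)=\sum_t\E\big[(w^z_t)^{\otimes2}\big].
\]

\begin{proposition}\label{p:trace} Trace Estimators -
The estimator $\bar G^z$ is unbiased in every environment in which the critic is exact. Moreover $n\Cov(\bar G^z)=C(z)$, and $\Sens_y(\bar G^z)\le y^\top W(z)y$ for all $y$.
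\end{proposition}
\begin{proof} See Appendix \ref{a:trace}. \end{proof}

By the Markov property, the trace with $w^z=0$ is $\ell_t=\E[g_0+\dots+g_t\mid x_t]$. The estimator $G^\ell$ is the on-policy efficient influence function of \cite[Theorem 2]{Kallus}. Thus
\[
\Psi_\infty:=C(\ell)
\]
is the known Cram\'er--Rao bound.

\subsection{Projection and optimality}
Instead of projecting one return on the functions of one state and action, we project a whole estimator on the scores of the environment. The projection always turns out to be a trace estimator.

\begin{proposition}\label{p:complete} Traces Dominate All Faithful Estimators -
For every $n\ge1$ and every faithful estimator $\hat G$, there is a trace $z$ such that
\[
\Cov(\hat G)=\frac{C(z)}n+\Cov(\hat G-\bar G^z)
\qquad\text{and}\qquad
\Sens_y(\hat G)\ge y^\top W(z)y\quad\text{for all }y .
\]
\end{proposition}
\begin{proof} See Appendix \ref{a:complete}. \end{proof}

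It remains to choose the trace. If the squared critic error is at most $\kappa/n$, the natural criterion is $n\Var+\kappa\Sens$. Proposition \ref{p:local} will justify this choice in terms of mean squared error. Define
\begin{equation}\label{e:zk}
z^0=-\beta,\qquad z^\kappa=-(\sigma^2+\kappa D^*D)^{-1}(c+\kappa D^*g)\quad(\kappa>0),\qquad
\Psi_\kappa=C(z^\kappa)+\kappa W(z^\kappa),
\end{equation}
where $\sigma^2$ stands for multiplication by $\sigma_t^2$.

\begin{proposition}\label{p:optimal} The Optimal Actor Critic Method -
Let $n\ge1$.
\begin{enumerate}
\item Every faithful estimator satisfies $n\Cov(\hat G)\succeq\Psi_0$, with equality for $\bar G^{z^0}$.
\item For every $\kappa>0$, every $y$ and every estimator, faithful or not,
\[
n\Var(y^\top\hat G)+\kappa\Sens_y(\hat G)\ \ge\ y^\top\Psi_\kappa y .
\]
The estimator $\bar G^{z^\kappa}$ gives equality for all $y$ at once.
\item The matrix $\Psi_\kappa$ is nondecreasing in $\kappa$, with limits $\Psi_0$ and $\Psi_\infty$. Unless $\sigma_t^2\ell_t+c_t$ vanishes identically, $\tr\Psi_\kappa<\tr\Psi_\infty$ for every finite $\kappa$.
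\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{a:optimal}. \end{proof}

There is no conflict with the Cram\'er--Rao inequality. An exact critic supplies the moment conditions $\E[\delta_t\mid x_t]=0$, which an estimator unbiased in every environment cannot exploit.

\begin{proposition}\label{p:compare} Exact Comparison of AC Methods -
We have
\begin{align*}
\Cov(G_A)&=\Psi_0+\sum_t\E\big[u_t^{\otimes2}+\sigma_t^2\beta_t^{\otimes2}\big],\\
\Psi_\infty&=\Psi_0+\sum_t\E\big[\sigma_t^2(\ell_t+\beta_t)^{\otimes2}\big],\\
\Cov(G_{TD})&=\Cov(G_A)+\sum_t\E\big[\sigma_t^2g_t^{\otimes2}+g_tc_t^\top+c_tg_t^\top\big].
\end{align*}
In particular, A2C has minimum covariance among faithful estimators if and only if all $u_t$ and $c_t$ vanish. Furthermore, for every $\omega>0$ there is a problem with $T=2$, $d=1$ and an exact critic in which Q-AC and A2C have variance $1$, REINFORCE has variance $\omega^2$ and TD-AC has variance $0$.
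\end{proposition}
\begin{proof} See Appendix \ref{a:compare}. \end{proof}

The two rankings in \cite[Proposition 4.4]{Benhamou} therefore hold for each time step separately, but can both fail for the sum over a trajectory.

\section{Towards optimal AC methods}
When the state records the whole history, as in the formulation of \cite{Benhamou} or in text generation, the optimal trace has an explicit recursive form.

\begin{proposition}\label{p:riccati} The Riccati Trace -
Suppose that $s_t$ determines $x_{t-1}$ for $1\le t<T$, and let $\kappa>0$. Starting from $P_T=0$ and $N_T=0$, define functions of $x_t$ by
\[
P_t=\sigma_t^2+\E[\lambda_{t+1}P_{t+1}\mid x_t],\qquad
\lambda_t=\frac{\kappa}{\kappa+P_t},\qquad
N_t=c_t+\E[\lambda_{t+1}(P_{t+1}g_{t+1}+N_{t+1})\mid x_t].
\]
Then $z^\kappa_t=\lambda_t(z^\kappa_{t-1}+g_t-N_t/\kappa)$, and so
\[
G^{z^\kappa}=G_A-\sum_tu_t+\sum_t\Big(g_t-\frac{N_t}\kappa\Big)\sum_{j= t}^{T-1}\lambda_t\cdots\lambda_j\,\delta_j .
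\]
\end{proposition}
\begin{proof} See Appendix \ref{a:riccati}. \end{proof}

\begin{remark}
The geometric weights of GAE were not assumed here. They come out of an optimization over all estimators. If $\sigma_t\equiv\sigma>0$, then as $T-t\to\infty$ the rate $\lambda_t$ tends to the root in $(0,1)$ of $(1-\lambda)^2/\lambda=\sigma^2/\kappa$. The same relation governs optimal exponential smoothing \cite{Muth}.
\end{remark}

Like any optimal control variate coefficients, $z^\kappa$ and $u$ depend on the environment. They can be estimated by cross-fitting, as is done in \cite{Kallus} for $\kappa=\infty$. We return to general state spaces as in section \ref{s:vr}.

\begin{proposition}\label{p:local} Learning the Coefficients -
Fix $\kappa\ge0$. There are estimators $\hat G_n$, $n\ge2$, computed from the data, the policy, the critic and $\kappa$ only, that are exactly unbiased whenever the critic is exact. For every $M_0$, every $y$ and every sequence $M_n\to M_0$ in $\M$ with $n\|e^{M_n}\|_{M_n}^2\le\kappa$, they satisfy
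\[
\limsup_n\ n\,\E_{M_n}\big(y^\top(\hat G_n-\nabla J_{M_n})\big)^2\le y^\top\Psi_\kappa y .
\]
Conversely, for every neighbourhood $U$ of $M_0$ in $\M$,
\[
\liminf_n\ \inf_{\hat G}\ \sup_{M\in U,\ n\|e^M\|_M^2\le\kappa}\ n\,\E_M\big(y^\top(\hat G-\nabla J_M)\big)^2\ \ge\ \tfrac45\,y^\top\Psi_\kappa y ,
\]
where the infimum is over all estimators. For $\kappa=0$ the factor $\frac45$ can be replaced by $1$.
\end{proposition}
\begin{proof} See Appendix \ref{a:local}. \end{proof}

This result is asymptotic for a fixed state space. When the state space is large compared with the batch, a constant decay rate is enough to be optimal in the worst case. For $\lambda\in[0,1]$ let
\[
G_\lambda=G_A+\sum_tg_t\sum_{j= t}^{T-1}\lambda^{j-t+1}\delta_j .
\]
This is the action value form of GAE, built on the $Q^\pi(\lambda)$ return of \cite{Harutyunyan}. At $\lambda=0$ it is A2C.

Let $\varepsilon_t=r_{t+1}+V^M_{t+1}-Q^M_t$ denote the true Bellman noise of $M$. For constants $\nu\ge0$ and $0<\eta\le\sigma$, let $\mathcal P$ be the class of all triples (policy, critic, environment) with horizon $T$, on arbitrary finite spaces and in any dimension $d$, such that for all $t$
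\[
|g_t|\le1,\qquad \E_M[\varepsilon_t^2\mid x_t]\le\sigma^2,\qquad \E_M(e_t^M)^4\le\eta^4,\qquad
\tr\Cov_M\Big(\sum_tg_tA^M_t\Big)\le\nu^2 .
\]
Here $|\cdot|$ is the Euclidean norm. An estimator may know everything except the environment.

\begin{proposition}\label{p:minimax} Minimax Error with an Imperfect Critic -
For all $n,T\ge1$, let
\[
\rho^2=\min\Big\{T^2\eta^2,\ \frac{T^{3/2}\sigma\eta}{\sqrt n},\ \frac{T^2\sigma^2}n\Big\},\qquad L_*=\frac{\eta\sqrt{nT}}\sigma .
\]
Then
\[
\frac1{17}\Big(\frac\nu{\sqrt n}+\rho\Big)\ \le\ \inf_{\hat G}\sup_{\mathcal P}\big(\E_M|\hat G-\nabla J_M|^2\big)^{1/2}\ \le\ \frac\nu{\sqrt n}+5\rho .
\]
The upper bound is achieved by $\bar G_\lambda$, with $\lambda=0$ if $L_*\le1$, $\lambda=1-1/L_*$ if $1<L_*\le T$, and $\lambda=1$ if $L_*>T$. In comparison, the worst case mean squared error over $\mathcal P$ is at least $T^2\eta^2$ for A2C, and at least $T^2\sigma^2/(2n)$ for any estimator that is unbiased in every environment.
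\end{proposition}
\begin{proof} See Appendix \ref{a:minimax}. \end{proof}

\begin{remark}
Suppose that $\nu/\sqrt n\le\rho$. Then A2C is minimax up to a constant exactly when $\eta=O(\sigma/\sqrt{nT})$. At $\eta=\sigma/\sqrt n$, A2C and all unbiased estimators have worst case mean squared error at least $T^2\sigma^2/(2n)$. The optimum is of order $T^{3/2}\sigma^2/n$, and is reached at $\lambda=1-T^{-1/2}$.
\end{remark}

\section{Conclusion}
A projection argument does identify the optimal actor critic method, once it is applied to the whole batch. The optimum is the trace estimator \eqref{e:zk}. It improves in general on both A2C and the Cram\'er--Rao bound, by amounts that we have computed. Our results take the accuracy of the critic, $\kappa$ or $\eta/\sigma$, as an input. We have not addressed adaptation to an unknown accuracy, nor the sharp constants in propositions \ref{p:local} (for $\kappa>0$) and \ref{p:minimax}.

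\begin{thebibliography}{99}\small
\bibitem{Armstrong} T. Armstrong and M. Koles\'ar. Sensitivity analysis using approximate moment condition models. \emph{Quantitative Economics} 12, 2021.
\bibitem{Baxter} J. Baxter and P. Bartlett. Infinite-horizon policy-gradient estimation. \emph{JAIR} 15, 2001.
\bibitem{Benhamou} E. Benhamou. Variance reduction in actor critic methods (ACM). arXiv preprint, July 2019.
\bibitem{Bonhomme} S. Bonhomme and M. Weidner. Minimizing sensitivity to model misspecification. \emph{Quantitative Economics} 13, 2022.
\bibitem{Cheng} C.-A. Cheng, X. Yan and B. Boots. Trajectory-wise control variates for variance reduction in policy gradient methods. \emph{CoRL}, 2019.
\bibitem{Donoho} D. Donoho. Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 1994.
\bibitem{DLM} D. Donoho, R. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1990.
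\bibitem{Greensmith} E. Greensmith, P. Bartlett and J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. \emph{JMLR} 5, 2004.
\bibitem{Harutyunyan} A. Harutyunyan, M. Bellemare, T. Stepleton and R. Munos. Q($\lambda$) with off-policy corrections. \emph{ALT}, 2016.
\bibitem{Henderson} S. Henderson and P. Glynn. Approximating martingales for variance reduction in Markov process simulation. \emph{Math. Oper. Res.} 27, 2002.
\bibitem{Hero} A. Hero, J. Fessler and M. Usman. Exploring estimator bias-variance tradeoffs using the uniform CR bound. \emph{IEEE Trans. Signal Process.} 44, 1996.
\bibitem{Huang} J. Huang and N. Jiang. From importance sampling to doubly robust policy gradient. \emph{ICML}, 2020. arXiv:1910.09066.
\bibitem{Kallus} N. Kallus and M. Uehara. Statistically efficient off-policy policy gradients. \emph{ICML}, 2020. arXiv:2002.04014.
\bibitem{Kearns} M. Kearns and S. Singh. Bias-variance error bounds for temporal difference updates. \emph{COLT}, 2000.
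\bibitem{Kimura} H. Kimura and S. Kobayashi. An analysis of actor/critic algorithms using eligibility traces: reinforcement learning with imperfect value functions. \emph{ICML}, 1998.
\bibitem{LeCam} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.
\bibitem{Mnih} V. Mnih et al. Asynchronous methods for deep reinforcement learning. \emph{ICML}, 2016.
\bibitem{Muth} J. Muth. Optimal properties of exponentially weighted forecasts. \emph{JASA} 55, 1960.
\bibitem{Pan} H.-R. Pan, F. Draye and B. Sch\"olkopf. ABC: Advantage-based control variates for reinforcement learning with verifiable rewards. arXiv:2609.36058, 2026.
\bibitem{Schulman} J. Schulman, P. Moritz, S. Levine, M. Jordan and P. Abbeel. High-dimensional continuous control using generalized advantage estimation. \emph{ICLR}, 2016.
\bibitem{Sutton} R. Sutton, D. McAllester, S. Singh and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NIPS}, 1999.
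\bibitem{White} M. White and A. White. A greedy approach to adapting the trace parameter for temporal difference learning. \emph{AAMAS}, 2016.
\bibitem{Williams} R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \emph{Machine Learning} 8, 1992.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of proposition \ref{p:trace}}\label{a:trace}
Fix any environment $M$. Write $e=e^M$ and $\bar e_t=v_t-V_t^M=\E_M[e_t\mid s_t]$, and recall $\varepsilon_t=r_{t+1}+V^M_{t+1}-Q^M_t$. Then
\[
\delta_t=\varepsilon_t+\bar e_{t+1}-e_t,\qquad q_t-v_t=A_t^M+e_t-\bar e_t .
\]
Let $z_t$ be any function of the history up to $a_t$, with $z_{-1}=0$. Summation by parts gives the pathwise identity
\begin{equation}\label{e:path}
\begin{split}
G_A+\sum_tz_t\delta_t={}&\sum_tg_tA_t^M+\sum_tz_t\varepsilon_t-\sum_tg_t\bar e_t-\sum_tz_{t-1}(e_t-\bar e_t)\\
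&+\sum_t(z_{t-1}+g_t-z_t)e_t .
\end{split}
\end{equation}
Under $M$, the first sum on the right has mean $\nabla J_M$. The next three are sums of martingale differences, and so is $\sum_tu_t$. For a trace $z$ we get
\begin{equation}\label{e:bias}
\E_MG^z-\nabla J_M=\sum_t\E_M[w_t^{z,M}e_t],\qquad w_t^{z,M}=\E_M[z_{t-1}\mid s_t]+g_t-z_t .
\end{equation}
This vanishes if $e=0$. By Cauchy--Schwarz, the squared bias in direction $y$ is at most $\|y^\top w^{z,M}\|_M^2\|e\|_M^2$. The first factor tends to $y^\top W(z)y$ as $M\to M_0$, which bounds the sensitivity. Finally, under $M_0$ the terms $\zeta_t+z_t\delta_t$ in \eqref{e:Gz} are centred given the history up to $a_t$. Hence $\Cov(G^z)=C(z)$. \qed

\subsection{Proof of proposition \ref{p:complete}}\label{a:complete}
\textbf{Perturbations.} Let $\mathcal H$ be the finite dimensional space of random variables
\[
h=h_{-1}(s_0)+\sum_th_t(x_t,r_{t+1},s_{t+1}),\qquad \E h_{-1}=0,\quad \E[h_t\mid x_t]=0 .
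\]
The summands are orthogonal, so $h$ determines them. By \eqref{e:Gz}, $G^z-\nabla J\in\mathcal H^d$ for every trace $z$.

Given $h$ and a small $\alpha$, multiply the initial law of $M_0$ by $1+\alpha h_{-1}$ and its $t$-th kernel by $1+\alpha h_t$. This defines $M_\alpha\in\M$. All expectations under $M_\alpha$ are polynomials in $\alpha$, and a dot denotes the derivative at $\alpha=0$. For any estimator $X$, the derivative of $\E_{M_\alpha}X$ is $\E[X\sum_ih(\tau_i)]$. Differentiating the Bellman equation gives
\begin{equation}\label{e:Qdot}
-(D^*\dot Q)_t=\E[h_t\delta_t\mid x_t].
\end{equation}
Since $e^{M_\alpha}=-\alpha\dot Q+O(\alpha^2)$, equation \eqref{e:bias} shows that the bias of $G^z$ has derivative $-\langle w^z,\dot Q\rangle$. Taking $z=\ell$, we see that $\nabla J_{M_\alpha}$ has derivative $\E[G^\ell h]$.

\textbf{Projection.} Let $F\in\mathcal H^d$ be defined by $\E[Fh]=\E[\hat G\sum_ih(\tau_i)]$ for all $h\in\mathcal H$. The bias of $\hat G$ then has derivative
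\[
\dot b=\E\big[(F-G^\ell+\nabla J)\,h\big].
\]
Let $\mathcal K\subseteq\mathcal H$ be the space of sums $\sum_tk_t(x_t)\delta_t$. An element $h\in\mathcal H$ is orthogonal to $\mathcal K$ exactly when $\E[h_t\delta_t\mid x_t]=0$ for all $t$. In that case $\E_{M_\alpha}[\delta_t\mid x_t]=0$, so $q$ solves the Bellman equation of $M_\alpha$ and the critic is exact there. Faithfulness then gives $\dot b=0$. It follows that $F-G^\ell+\nabla J\in\mathcal K^d$, which means that
\[
F=G^z-\nabla J\quad\text{for some trace }z .
\]
Consequently $\hat G-\bar G^z$ is orthogonal to every $\sum_ih(\tau_i)$, and in particular to the coordinates of $\bar G^z-\nabla J$. Pythagoras' theorem gives the covariance identity. The same orthogonality shows that the biases of $\hat G$ and $\bar G^z$ have the same derivative:
\begin{equation}\label{e:bdot}
\dot b=-\langle w^z,\dot Q\rangle\quad\text{for every }h\in\mathcal H .
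\end{equation}

\textbf{Sensitivity.} Let $Z=\{(t,x):\sigma_t(x)=0\}$. The values of $z$ on $Z$ do not affect $G^z$ in any environment of $\M$. Choose them, coordinate by coordinate, to minimize $\|g+Dz\|$. The first order condition says that $D^*w^z=0$ on $Z$.

Fix $y$ and put $f=y^\top w^z$. We may assume $f\ne0$. Take $h_{-1}=0$, $h_t=-(D^*f)_t\delta_t/\sigma_t^2$ off $Z$, and $h_t=0$ on $Z$. Then $\E[h_t\delta_t\mid x_t]=-(D^*f)_t$ everywhere, so $\dot Q=f$ by \eqref{e:Qdot}. By \eqref{e:bdot},
\[
y^\top b(M_\alpha)=-\alpha\|f\|^2+O(\alpha^2),\qquad
\|e^{M_\alpha}\|_{M_\alpha}^2=\alpha^2\|f\|^2+O(|\alpha|^3).
\]
Letting $\alpha\to0$ gives $\Sens_y(\hat G)\ge\|f\|^2=y^\top W(z)y$. \qed

\subsection{Proof of proposition \ref{p:optimal}}\label{a:optimal}
For $\kappa>0$ the operator $\sigma^2+\kappa D^*D$ is positive definite, and $z^\kappa$ is the unique solution of
\begin{equation}\label{e:normal}
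\sigma_t^2z_t+c_t+\kappa(D^*w^z)_t=0 .
\end{equation}
For $\kappa=0$ the trace $z^0$ also solves \eqref{e:normal}, because $c_t=0$ wherever $\sigma_t=0$. Expand the squares in $C$ and $W$. The cross terms cancel by \eqref{e:normal}, so for every trace $k$
\begin{equation}\label{e:square}
C(z^\kappa+k)+\kappa W(z^\kappa+k)=\Psi_\kappa+\sum_t\E\big[\sigma_t^2k_t^{\otimes2}+\kappa(Dk)_t^{\otimes2}\big].
\end{equation}
Thus $z^\kappa$ minimizes $C+\kappa W$ in the Loewner order. Item 1 follows from propositions \ref{p:trace} and \ref{p:complete}.

For item 2 we may assume $\Sens_y(\hat G)<\infty$. Then $y^\top\hat G$ is faithful for the one-dimensional problem with scores $y^\top g_t$. By linearity, the optimal trace of this problem is $y^\top z^\kappa$ and its optimal value is $y^\top\Psi_\kappa y$. Proposition \ref{p:complete} and \eqref{e:square} give the inequality. Proposition \ref{p:trace} gives the reverse inequality for $\bar G^{z^\kappa}$.

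For item 3, monotonicity follows from minimality and $W\succeq0$. We have $\Psi_0\preceq\Psi_\kappa\preceq\Psi_0+\kappa W(z^0)$, which gives the limit at $0$. Since $W(\ell)=0$, we also have $\Psi_\kappa\preceq C(\ell)$. Hence $W(z^\kappa)\to0$ as $\kappa\to\infty$. As $D$ is invertible, $z^\kappa\to\ell$, and so $\Psi_\kappa\succeq C(z^\kappa)\to C(\ell)$. Finally, suppose that $\tr\Psi_\kappa=\tr C(\ell)$. Then $\ell$ minimizes $\tr(C+\kappa W)$ and therefore solves \eqref{e:normal}. This says that $\sigma_t^2\ell_t+c_t=0$. \qed

\subsection{Proof of proposition \ref{p:compare}}\label{a:compare}
Each $u_t$ is a function of $x_t$ that is centred given the history up to $s_t$. So the $u_t$ are orthogonal to each other and to $\mathcal H$. Now $G_A$ and $G_{TD}$ equal $G^z+\sum_tu_t$ with $z=0$ and $z=g$ respectively. Their covariances are therefore $C(0)+\sum_t\E u_t^{\otimes2}$ and $C(g)+\sum_t\E u_t^{\otimes2}$. By \eqref{e:square} with $\kappa=0$,
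\[
C(z)=\Psi_0+\sum_t\E\big[\sigma_t^2(z_t+\beta_t)^{\otimes2}\big].
\]
The three identities follow by taking $z=0$, $\ell$ and $g$.

For the example, let $a_0,a_1$ be uniform signs with scores $g_0=\omega a_0$ and $g_1=a_1$. These come from policies proportional to $e^{\theta\omega a}$ and $e^{\theta a}$ at $\theta=0$. Let $s_0$ be fixed, let $\xi$ be an independent uniform sign, and put
\[
s_1=(a_0,\xi),\qquad r_1=-a_0\xi/\omega,\qquad r_2=\xi a_1 .
\]
Then $Q_1=\xi a_1$ and $V_1=Q_0=V_0=0$. Hence $G_Q=G_A=\xi$ and $G_{TD}=g_0r_1+g_1r_2=0$. REINFORCE equals $g_0(r_1+r_2)+g_1r_2=\omega a_0a_1\xi$. \qed

\subsection{Proof of proposition \ref{p:riccati}}\label{a:riccati}
Define $z$ by the stated recursion and put $Y_t=z_{t-1}+g_t$. Since $s_t$ determines $x_{t-1}$, the family $z$ is a trace and $w_t^z=Y_t-z_t$. From $\kappa(1-\lambda_t)=\lambda_tP_t$ we get
\[
\kappa w^z_t=\lambda_t(P_tY_t+N_t)=P_tz_t+N_t .
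\]
Apply the first equality at time $t+1$, where $Y_{t+1}=z_t+g_{t+1}$. The definitions of $P_t$ and $N_t$ give
\[
\kappa\,\E[w^z_{t+1}\mid x_t]=(P_t-\sigma_t^2)z_t+N_t-c_t .
\]
This also holds for $t=T-1$, where both sides vanish. Subtracting the two displays yields \eqref{e:normal}, so $z=z^\kappa$. Unrolling the recursion gives the formula for $G^{z^\kappa}$. \qed

\subsection{Proof of proposition \ref{p:local}}\label{a:local}
\textbf{Construction.} For an environment $M$, define $z[M]$ and $u[M]$ by the formulas from \eqref{e:gradbell} to \eqref{e:zk}. In these formulas we take all expectations in $M$, keep the given critic $q$, and treat \eqref{e:gradbell} as a definition. Then $u_t[M]$ is centred under the policy. Both maps are continuous on $\M$. For $\kappa>0$ this holds because the linear system is nonsingular. For $\kappa=0$ it holds because each $\E_M[\delta_t^2\mid x_t=x]$ is either positive throughout $\M$ or zero throughout $\M$.

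Split the batch into two halves. On each half, form the empirical environment $\hat M$ on the visited states, and let $(\hat z,\hat u)=(z[\hat M],u[\hat M])$, extended by zero to the other states. Replace the pair by zero if a visited state has an untried action, or if some entry exceeds $n$ in absolute value. On each trajectory, evaluate $G_A+\sum_t(\hat z_t\delta_t-\hat u_t)$ with the coefficients from the other half. Let $\hat G_n$ be the average. Conditioning on the other half and using \eqref{e:path} shows that $\hat G_n$ is unbiased when the critic is exact.

\textbf{Upper bound.} By Hoeffding's inequality, under $M_n$ the environment $\hat M$ lies in any fixed neighbourhood of $M_0$ in $\M$, except with probability exponentially small in $n$. By continuity and the truncation, $\Gamma=|\hat z-z^\kappa|+|\hat u-u|$ satisfies $\E_{M_n}\Gamma^2\to0$.

Given one half, consider the average over the other half of $\sum_t[(\hat z_t-z^\kappa_t)\delta_t-(\hat u_t-u_t)]$. Its conditional variance is $O(\Gamma^2/n)$. Its conditional mean is $O(\Gamma/\sqrt n)$, because $\E_M[\delta_t\mid x_t]=\E_M[e^M_{t+1}\mid x_t]-e^M_t$ and $n\|e^{M_n}\|^2_{M_n}\le\kappa$. Hence $n\E_{M_n}|\hat G_n-\bar G^{z^\kappa}|^2\to0$. By \eqref{e:bias}, $n$ times the mean squared error of $y^\top\bar G^{z^\kappa}$ is at most
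\[
\Var_{M_n}(y^\top G^{z^\kappa})+\kappa\,\|y^\top w^{z^\kappa,M_n}\|_{M_n}^2\ \longrightarrow\ y^\top\Psi_\kappa y .
\]

\textbf{Lower bound.} Replacing $g$ by $y^\top g$, we may take $d=1$. Write $C$, $W$ and $w$ for the values at $z^\kappa$. Use the path $M_\alpha$ of Appendix \ref{a:complete} with $h=G^{z^\kappa}-\nabla J$. Its Fisher information at $\alpha=0$ is $\E h^2=C$. By \eqref{e:normal},
\[
\E[h_t\delta_t\mid x_t]=c_t+\sigma_t^2z^\kappa_t=-\kappa(D^*w)_t ,
\]
so $\dot Q=\kappa w$ by \eqref{e:Qdot}. If $C=0$, then $h=0$ and $\kappa w=0$, so $\Psi_\kappa=0$ and there is nothing to prove. Assume $C>0$. By \eqref{e:bias},
\[
\nabla J_{M_\alpha}=\nabla J+\alpha(C+\kappa W)+O(\alpha^2),\qquad
\|e^{M_\alpha}\|^2_{M_\alpha}=\alpha^2\kappa^2W+O(|\alpha|^3).
\]
When $\kappa=0$, $h$ is orthogonal to $\mathcal K$ and the critic stays exact along the whole path.

Fix $m>0$ with $m^2\kappa W<1$. For large $n$, all the environments $M_{\vartheta/\sqrt n}$ with $|\vartheta|\le m$ are allowed in the supremum. They form a smooth family on a finite sample space, so the experiments converge to the observation of one $\mathcal N(\vartheta,1/C)$ variable. We use two published facts.
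\begin{itemize}
\item The lower limit of the minimax risks is at least the minimax risk of the limit experiment \cite[Chapter 7]{LeCam}.
\item For $\mathcal N(\vartheta,1/C)$ with $|\vartheta|\le m$, the minimax quadratic risk is at least $4/5$ of the linear minimax risk $m^2/(1+Cm^2)$. It tends to $1/C$ as $m\to\infty$ \cite{DLM}.
\end{itemize}
The rescaled target $\sqrt n(\nabla J_{M_{\vartheta/\sqrt n}}-\nabla J)$ equals $\Psi_\kappa\vartheta+o(1)$, uniformly in $|\vartheta|\le m$. The lower limit in the proposition is thus at least $\frac45\Psi_\kappa^2/(C+m^{-2})$. Letting $m^{-2}$ decrease to $\kappa W$ gives $\frac45\Psi_\kappa$. For $\kappa=0$, letting $m\to\infty$ gives $\Psi_0^2/C=\Psi_0$. \qed

\subsection{Proof of proposition \ref{p:minimax}}\label{a:minimax}
Note that $\rho^2=T^2\eta^2\min\{1,\,1/L_*,\,T/L_*^2\}$. The three terms are the smallest when $L_*\le1$, when $1<L_*\le T$ and when $L_*>T$ respectively.

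\textbf{A moment bound.} If $X=\sum_jp_jg_j$ with deterministic $p_j\ge0$, and $S=\sum_jp_j^2$, then
\begin{equation}\label{e:moment}
\E_M|X|^2\le S,\qquad \E_M|X|^4\le4S^2 .
\end{equation}
The first bound is orthogonality. For the second, adding to $X$ a martingale difference of norm at most $p$ increases the fourth moment by at most
\[
\E_M\big[6p^2|X|^2+4p^3|X|+p^4\big]\le8p^2S+3p^4\le4(S+p^2)^2-4S^2 ,
\]
and we conclude by induction.

\textbf{Upper bound.} If $L_*\le1$, then $G_0=\sum_tg_tA_t^M+\sum_tg_t(e_t-\bar e_t)$. The last sum has $L^2$ norm at most $T\eta=\rho$, which proves the claim.

Otherwise let $L=\min(L_*,T)$, $Y_t=\sum_{j\le t}\lambda^{t-j}g_j$ and $z_t=\lambda Y_t$. Then $G_\lambda$ is the left side of \eqref{e:path}, and $z_{t-1}+g_t-z_t=(1-\lambda)Y_t$. Since $\sum_{j<T}\lambda^{2j}\le L$, the bound \eqref{e:moment} applies to $Y_t$ with $S\le L$. By orthogonality and Cauchy--Schwarz, the three martingale sums in \eqref{e:path} have second moments at most $\sigma^2TL$, $\eta^2T$ and $2\eta^2TL$. After averaging over the batch, and since $\eta\le\sigma$, their total $L^2$ norm is at most
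\[
(2+\sqrt2)\,\sigma\sqrt{TL/n}=(2+\sqrt2)\rho .
\]
The last sum in \eqref{e:path} vanishes if $\lambda=1$. If $\lambda=1-1/L_*$, H\"older's inequality bounds its $L^2$ norm by $T\eta\sqrt{2/L_*}=\sqrt2\rho$, and averaging does not increase this norm. The first sum contributes an error of at most $\nu/\sqrt n$. As $2+2\sqrt2<5$, the upper bound follows.

\textbf{Two elementary facts.} Suppose that two environments share a policy and a critic, have gradients $\pm\Delta$, and give batch laws $p_\pm$ with Kullback--Leibler divergence at most $1/4$. By Pinsker's inequality their total variation distance is below $1/2$. So the average of the two mean squared errors of any estimator is at least
\begin{equation}\label{e:twopoint}
\Delta^2\sum\min(p_+,p_-)\ge\Delta^2/2 .
\end{equation}
Also, two random signs with means $\pm x$, where $|x|\le1/2$, have divergence $x\log\frac{1+x}{1-x}\le4x^2$.

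In the rest of the proof the actions are signs and $\pi_\theta(a)\propto e^{\theta a}$ at $\theta=0$, so that $g_t=a_t$.

\textbf{The term $\rho$.} Let $s_t=(a_0,\dots,a_{t-1})$ and $q=0$. Put
\[
L=\min(\lceil L_*\rceil,T),\qquad \mu^2=\min\Big\{\frac{\eta^2}{2L^3},\ \frac{\sigma^2}{16nTL}\Big\}.
\]
In $M_\pm$, the reward $r_{t+1}\in\{-\sigma,\sigma\}$ has conditional mean $\pm\mu\sum_{j=\max(0,t-L+1)}^ta_j$. This mean is at most $\mu L\le\sigma/4$ in absolute value.

Both problems belong to $\mathcal P$. The noise variance is at most $\sigma^2$. The function $Q_t$ is a combination of at most $L$ actions, with coefficients of one sign and of size at most $\mu L$. By \eqref{e:moment}, the critic error therefore has fourth moment at most $4\mu^4L^6\le\eta^4$. Finally $A_t=\pm\mu\min(L,T-t)a_t$, so $\sum_tg_tA_t$ is the constant $\pm\Delta$, where
\[
\Delta=\mu\sum_{j=1}^T\min(L,j)\ge\mu LT/2 .
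\]
The conditional mean of each reward has second moment at most $\mu^2L$. By the chain rule, the divergence between the batch laws is at most $4nT\mu^2L/\sigma^2\le1/4$. Moreover
\[
\Delta^2\ge\frac{T^2\eta^2}4\min\Big\{\frac1{2L},\frac L{16L_*^2}\Big\}\ge\frac{\rho^2}{64},
\]
where the last step uses $L=1$, $L_*\le L\le2L_*$ and $L=T$ in the three ranges of $L_*$. By \eqref{e:twopoint}, the minimax mean squared error is at least $\rho^2/128$.

\textbf{The term $\nu$.} Let $s_0$ be a sign with mean $\pm1/(4\sqrt n)$. Let $r_1=\nu s_0a_0$, and let all later rewards vanish. The two environments have the same $Q$ function, which we take as the critic. There is no Bellman noise and $\sum_tg_tA_t=\nu s_0$, so both problems belong to $\mathcal P$. The divergence is at most $1/4$ and $\Delta=\nu/(4\sqrt n)$. Hence the minimax mean squared error is at least $\nu^2/(32n)$. Since $\sqrt{128}+\sqrt{32}<17$, the lower bound follows.

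\textbf{A2C and unbiased estimators.} In the construction for $\rho$, take instead $L=1$ and $\mu=\eta$. Then $Q_t=\eta a_t$ in $M_+$, and the problem belongs to $\mathcal P$. A2C returns $0$ while the gradient is $T\eta$, so its squared error is $T^2\eta^2$.

Now take $\mu=0$, so that the critic is exact, and use this environment as $M_0$. An estimator that is unbiased in every environment has zero sensitivity. By proposition \ref{p:optimal} with $\kappa\to\infty$, its variance is at least $\Psi_\infty/n$. Here $\zeta_t=0$ and $\ell_t=a_0+\dots+a_t$, so $\Psi_\infty=\sigma^2T(T+1)/2$. \qed

\end{document}
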